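\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\sbar}{\bar{s}}
\newcommand{\Abar}{\bar{A}}
\newcommand{\Bbar}{\bar{B}}
\newcommand{\Pbar}{\bar{P}}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\smax}{s_{\rm max}}
\newcommand{\lmin}{\lambda_{\rm min}}
\newcommand{\lmax}{\lambda_{\rm max}}

\title{\LARGE \bf
A Telescoping Proof of Convergence for Gradient Play in Linear Quadratic Games with Random Links and Participants}
\author{Claude}
\date{Autonomous unpublished manuscript}

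\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We revisit projected gradient play in a linear quadratic network game whose links and participants are redrawn at random in every round. Al Taha, Rokade and Parise showed, by appeal to a theorem of stochastic approximation, that the strategies converge almost surely to the Nash equilibrium of the game on the expected network. We prove their result, under the same assumptions, with two telescoping sums: one for the square of the error, in expectation, and one for its cube, along each sample path. The proof uses no martingales and no argument about crossings of an interval. We also recover and sharpen their guarantee that the limit is an approximate equilibrium of each stage game.
\end{abstract}

\section{INTRODUCTION}

Sellers in an online market, or users of a shared infrastructure, adjust their decisions repeatedly while the set of agents who affect them keeps changing. In such a system every round is a different game with its own equilibrium, and it is not obvious that a simple learning rule should settle down.

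Al Taha, Rokade and Parise \cite{atrp23} proved that projected gradient play does settle down when the costs are linear quadratic and the links and participants are sampled independently in each round. With probability one, the strategies converge to the Nash equilibrium of the game on the expected network. Their proof checks the hypotheses of a convergence theorem for stochastic variational inequalities \cite{jiang08}, which in turn rests on supermartingale convergence.

The purpose of this paper is to show that the result has a direct proof of a few lines, with no convergence theorem for random processes behind it.

\subsection{Main contributions}

Let $r_k$ be the distance from the $k$th strategy profile to the equilibrium, $\tau_k$ the step size, and $C$ a bound on the update direction. Telescoping $\E[r_k^2]$ gives the standard fact that
\begin{align} \label{eq:summable}
    \sum_{k=0}^\infty \tau_k r_k^2 < \infty \qquad \text{almost surely.}
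\end{align}
The difficulty is to pass from \eqref{eq:summable} to $r_k\to0$. We do this by telescoping $r_k^3$, which gives
\begin{align} \label{eq:tail}
    r_m^3 \le 3C \sum_{k=m}^\infty \tau_k r_k^2 \qquad \text{for all } m\ge0.
\end{align}
The right side is the tail of a convergent series, so $r_m\to0$.

This proves both convergence results of \cite{atrp23} at once, for every step size sequence allowed there. It also covers the extension to noisy observations mentioned in that paper. Finally, we reprove the $\epsilon$-Nash guarantees of \cite{atrp23}, removing a factor $\sqrt n$, where $n$ is the dimension of a strategy, and adding a bound of order $(\ln N)/N$ in the number $N$ of players.

\subsection{Related works}

The mean-square recursion behind \eqref{eq:summable} is classical (see, e.g., \cite{nemirovski09}). The known arguments differ in how they continue from it.

The first approach uses \textit{almost supermartingales}. The theorem of Robbins and Siegmund \cite{rs71} shows that $r_k$ has a limit, which must be zero by \eqref{eq:summable}. This is the route of \cite{jiang08}. It is also the route of \cite[Theorem~4.2]{atrp24}, which extends \cite{atrp23} to strongly monotone games and is the most direct published proof we know for this kind of model. It is short, but it delegates the main step to \cite{rs71}, and through it to Doob's convergence theorem.

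The second approach uses a \textit{lemma on slowly varying sequences}: if $\tau_k,b_k\ge0$, $\sum\tau_k=\infty$, $\sum\tau_kb_k<\infty$ and $|b_{k+1}-b_k|=O(\tau_k)$, then $b_k\to0$ \cite{alber98}. This lemma and its variants are widely used for stochastic algorithms \cite{bt00,mairal13,orabona20,li22,cortild26}, and together with \eqref{eq:summable} it would also prove the result of \cite{atrp23}. The proofs we know argue by contradiction. They construct two interlaced sequences of times at which $b_k$ crosses an interval, and then estimate the weight of each crossing. The variants for unbounded noise also invoke martingale convergence. Our proof is closest to this approach, with the one inequality \eqref{eq:cube} below replacing the crossing construction.

The idea of using the cube comes from \textit{Barb\u{a}lat-type lemmas} in continuous time. Tao \cite{tao97} proved that a function $f\in L^2(0,\infty)$ with bounded derivative tends to zero by integrating $(f^3)'=3f^2f'$; see \cite{farkas16} for other exponents and quantitative versions. What we add is a one-sided discrete form of this computation, which has no remainder term, and the observation that it can take the place of both tools above.

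\subsection{Paper organization}

Section~\ref{sec:recap} describes the game on a fixed network. Section~\ref{sec:net} states the results for random links, Section~\ref{sec:pop} adds random participation, and Section~\ref{sec:concl} concludes. All proofs are in the Appendix.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $[v]_l$ for the $l$th coordinate of $v$, $\Id$ for an identity matrix and $\otimes$ for the Kronecker product. The extreme eigenvalues of a symmetric matrix $Q$ are $\lmin(Q)$ and $\lmax(Q)$. The projection onto a nonempty closed convex set $\mathcal X$ is $\Pi_{\mathcal X}$. It is nonexpansive, and a point $x\in\mathcal X$ equals $\Pi_{\mathcal X}[x-v]$ if and only if $(y-x)^\top v\ge0$ for all $y\in\mathcal X$.

\section{RECAP ON THE GAME OVER A FIXED NETWORK} \label{sec:recap}

A network on the players $\Ncal:=\{1,\dots,N\}$ is a matrix $B\in[0,1]^{N\times N}$ with zero diagonal. In the game $\Gcal(B)$, player $i$ chooses $s_i\in\Scal_i\subseteq\Rset^n$ and pays
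\begin{align*}
    J_i(s_i,s_{-i},B) := \frac12 s_i^\top Q_is_i - s_i^\top\Big(\theta_i+\frac{\alpha}{N}\sum_{j=1}^N B_{ij}s_j\Big).
\end{align*}
Here $s_{-i}$ lists the strategies of the others, $Q_i$ is symmetric positive definite, $\theta_i\in\Rset^n$ and $\alpha\in\Rset$. Let $\Scal:=\prod_i\Scal_i$ and $Q:=\mathrm{diag}(Q_1,\dots,Q_N)$.

\begin{definition}[$\epsilon$-Nash equilibrium]
For $\epsilon\ge0$, a profile $\sbar\in\Scal$ is an $\epsilon$-Nash equilibrium of $\Gcal(B)$ if $J_i(\sbar_i,\sbar_{-i},B)-J_i(s_i,\sbar_{-i},B)\le\epsilon$ for all $i\in\Ncal$ and $s_i\in\Scal_i$. A Nash equilibrium is the case $\epsilon=0$.
\end{definition}

Since $B_{ii}=0$, the cost $J_i$ is convex in $s_i$, with gradient
\begin{align*}
    F_i(s,B) := Q_is_i-\theta_i-\frac{\alpha}{N}\sum_{j=1}^N B_{ij}s_j .
\end{align*}
We stack these gradients into a vector $F(s,B)$. The following assumption is that of \cite{atrp23}.

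\begin{assumption}[Strategy sets and coupling] \label{a:game}
Each $\Scal_i$ is nonempty, convex and compact, with $\|s_i\|\le\smax$ for all $s_i\in\Scal_i$, and
\begin{align*}
    \mu := \lmin(Q)-\frac{|\alpha|}{N}\|B\| > 0 .
\end{align*}
\end{assumption}

We need one standard fact about the static game \cite{fp03}. Its proof is included to keep the paper self-contained.

\begin{lemma} \label{lem:static}
Under Assumption~\ref{a:game}, the game $\Gcal(B)$ has exactly one Nash equilibrium $\sbar$, and
\begin{align} \label{eq:drift}
    (s-\sbar)^\top F(s,B) \ge \mu\|s-\sbar\|^2 \qquad \text{for all } s\in\Scal .
\end{align}
\end{lemma}

\section{GAMES WITH RANDOM LINKS} \label{sec:net}

In round $k=0,1,2,\dots$ the game is played on a random network $A^k$. The networks $A^0,A^1,\dots$ are independent and have a common mean $\Abar$.

\subsection{Motivating example}

We first illustrate what has to be ruled out once \eqref{eq:summable} is known.

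\begin{example}[Isolated spikes] \label{ex:spikes}
Let $\tau_k=1/(k+1)$. Let $r_k=1$ when $k$ is a power of two and $r_k=0$ otherwise. Then $\sum_k\tau_kr_k^2<\infty$, but $r_k$ does not converge.
\end{example}

Gradient play cannot produce such a sequence, because its error falls by at most $C\tau_k$ in round $k$. Bringing an error of size $r$ down to $r/2$ thus takes steps whose sizes add up to at least $r/(2C)$, and these contribute an amount of order $r^3/C$ to the series in \eqref{eq:summable}. This explains the exponent in \eqref{eq:tail}.

\subsection{Learning dynamics}

Starting from any $s^0\in\Scal$, the players follow
\begin{align} \label{eq:dyn_net}
    s^{k+1} = \Pi_{\Scal}\big[s^k-\tau_kF(s^k,A^k)\big].
\end{align}

\begin{assumption}[Step sizes] \label{a:step}
The numbers $\tau_k>0$ satisfy $\sum_k\tau_k=\infty$ and $\sum_k\tau_k^2<\infty$.
\end{assumption}

The first result is Proposition~1 of \cite{atrp23}.

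\begin{proposition} \label{prop:net}
Let Assumption~\ref{a:game} hold for $B=\Abar$, and let Assumption~\ref{a:step} hold. For every $s^0\in\Scal$, the iterates \eqref{eq:dyn_net} converge almost surely to the unique Nash equilibrium of $\Gcal(\Abar)$.
\end{proposition}

The limit is also nearly an equilibrium of the game that is actually played in any given round. For $\delta\in(0,1)$, define
\begin{align*}
    \rho &:= |\alpha|\,\smax\sqrt{\frac{\ln(2nN/\delta)}{2N}},\\
    \epsilon_{N,\delta} &:= \min\Big\{2\smax\,\rho,\ \frac{\rho^2}{2\lmin(Q)}\Big\}.
\end{align*}

\begin{corollary} \label{cor:net}
Let Assumption~\ref{a:game} hold for $B=\Abar$, and fix $k\ge0$ and $\delta\in(0,1)$. Suppose, as in \cite{atrp23}, that the entries in each row of $A^k$ are independent. With probability at least $1-\delta$, the Nash equilibrium of $\Gcal(\Abar)$ is an $\epsilon_{N,\delta}$-Nash equilibrium of $\Gcal(A^k)$.
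\end{corollary}

The bound in \cite[Corollary~1]{atrp23} is $\sqrt n\cdot2\smax\rho$, so it follows from the first term of the minimum. The second term is of order $(\ln N)/N$ when the other parameters are fixed.

\section{GAMES WITH RANDOM PARTICIPANTS} \label{sec:pop}

Now let player $i$ be present in round $k$ only if $P^k_{ii}=1$, where $P^k_{ii}$ is a Bernoulli variable with mean $\Pbar_{ii}>0$. These variables are independent of one another and of the networks. We collect them in diagonal matrices $P^k$ and $\Pbar$. The network in force in round $k$ is $A^kP^k$, and its mean is $\Abar\Pbar$.

An absent player keeps the current strategy, and a present player takes a step enlarged by the factor $1/\Pbar_{ii}$. Since $\Pi_{\Scal_i}[s_i^k]=s_i^k$, both cases are described by
\begin{align} \label{eq:dyn_pop}
    s^{k+1} = \Pi_{\Scal}\big[s^k-\tau_kg^k\big], \quad
    g_i^k := \frac{P^k_{ii}}{\Pbar_{ii}}\,F_i(s^k,A^kP^k).
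\end{align}
For $\Pbar=\Id$ this reduces to \eqref{eq:dyn_net}. The main result is Proposition~2 of \cite{atrp23}.

\begin{proposition} \label{prop:pop}
Let Assumption~\ref{a:game} hold for $B=\Abar\Pbar$, and let Assumption~\ref{a:step} hold. For every $s^0\in\Scal$, the iterates \eqref{eq:dyn_pop} converge almost surely to the unique Nash equilibrium of $\Gcal(\Abar\Pbar)$.
\end{proposition}

\begin{remark} \label{rem:noise}
Both propositions remain true if each player observes the aggregate $\frac1N\sum_jA^k_{ij}P^k_{jj}s^k_j$ with an additive error $\xi_i^k$, which may be unbounded. We require that $(A^k,P^k)$ remain independent of the earlier rounds and that, given $(s^k,A^k,P^k)$, the error have mean zero and second moment at most a fixed constant.
\end{remark}

The guarantee for a single round carries over as well.

\begin{corollary} \label{cor:pop}
Let Assumption~\ref{a:game} hold for $B=\Abar\Pbar$, and fix $k\ge0$ and $\delta\in(0,1)$. Suppose that the entries in each row of $A^k$ are independent. With probability at least $1-\delta$, the Nash equilibrium of $\Gcal(\Abar\Pbar)$ is an $\epsilon_{N,\delta}$-Nash equilibrium of $\Gcal(A^kP^k)$.
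\end{corollary}

Because $\|\Abar\Pbar\|\le\|\Abar\|$, this includes \cite[Corollary~2]{atrp23}, where Assumption~\ref{a:game} is imposed on $\Abar$.

\section{CONCLUSIONS} \label{sec:concl}

Gradient play with random links and participants converges for two elementary reasons: the squared error has a negative drift on average, and the error cannot fall quickly along any path. Each of these is expressed by one telescoping sum. Independence between rounds enters only the first sum, so the same argument applies to any model of dependent networks for which \eqref{eq:summable} can be established.

\begin{thebibliography}{99}

\bibitem{atrp23} F.~Al~Taha, K.~Rokade, and F.~Parise, ``Gradient dynamics in linear quadratic network games with time-varying connectivity and population fluctuation,'' arXiv:2309.07871, 2023.

\bibitem{jiang08} H.~Jiang and H.~Xu, ``Stochastic approximation approaches to the stochastic variational inequality problem,'' \emph{IEEE Trans. Autom. Control}, vol.~53, no.~6, pp.~1462--1475, 2008.

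\bibitem{nemirovski09} A.~Nemirovski, A.~Juditsky, G.~Lan, and A.~Shapiro, ``Robust stochastic approximation approach to stochastic programming,'' \emph{SIAM J. Optim.}, vol.~19, no.~4, pp.~1574--1609, 2009.

\bibitem{rs71} H.~Robbins and D.~Siegmund, ``A convergence theorem for non negative almost supermartingales and some applications,'' in \emph{Optimizing Methods in Statistics}, pp.~233--257, Academic Press, 1971.

\bibitem{atrp24} F.~Al~Taha, K.~Rokade, and F.~Parise, ``Learning in time-varying monotone network games with dynamic populations,'' arXiv:2408.06253, 2024.

\bibitem{alber98} Ya.~I. Alber, A.~N. Iusem, and M.~V. Solodov, ``On the projected subgradient method for nonsmooth convex optimization in a Hilbert space,'' \emph{Math. Program.}, vol.~81, pp.~23--35, 1998.

\bibitem{bt00} D.~P. Bertsekas and J.~N. Tsitsiklis, ``Gradient convergence in gradient methods with errors,'' \emph{SIAM J. Optim.}, vol.~10, no.~3, pp.~627--642, 2000.

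\bibitem{mairal13} J.~Mairal, ``Stochastic majorization-minimization algorithms for large-scale optimization,'' in \emph{Advances in Neural Information Processing Systems}, 2013.

\bibitem{orabona20} F.~Orabona, ``Almost sure convergence of SGD on smooth non-convex functions,'' blog post, parameterfree.com, 2020.

\bibitem{li22} X.~Li and A.~Milzarek, ``A unified convergence theorem for stochastic optimization methods,'' in \emph{Advances in Neural Information Processing Systems}, 2022.

\bibitem{cortild26} D.~Cortild, C.~Cartis, and J.~Peypouquet, ``Stochastic Krasnoselskii-Mann iterations: Convergence without uniformly bounded variance,'' arXiv:2604.22581, 2026.

\bibitem{tao97} G.~Tao, ``A simple alternative to the Barb\u{a}lat lemma,'' \emph{IEEE Trans. Autom. Control}, vol.~42, no.~5, p.~698, 1997.

\bibitem{farkas16} B.~Farkas and S.-A. Wegner, ``Variations on Barb\u{a}lat's lemma,'' \emph{Amer. Math. Monthly}, vol.~123, no.~8, pp.~825--830, 2016.

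\bibitem{fp03} F.~Facchinei and J.-S. Pang, \emph{Finite-Dimensional Variational Inequalities and Complementarity Problems}. Springer, 2003.

\bibitem{hoeffding63} W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, no.~301, pp.~13--30, 1963.

\end{thebibliography}

\section{APPENDIX}

\subsection{Proof of Lemma \ref{lem:static}}

By convexity, $\sbar\in\Scal$ is a Nash equilibrium if and only if
\begin{align} \label{eq:foc}
    (s_i-\sbar_i)^\top F_i(\sbar,B)\ge0 \quad \text{for all } i\in\Ncal,\ s_i\in\Scal_i .
\end{align}
With $\gamma:=1/\lmax(Q)$, this says that $\sbar$ is a fixed point of the map $s\mapsto\Pi_\Scal[s-\gamma F(s,B)]$ on $\Scal$. The linear part of $F(\cdot,B)$ is $M:=Q-\frac{\alpha}{N}B\otimes\Id$, and
\begin{align*}
    \|\Id-\gamma M\| \le \|\Id-\gamma Q\|+\gamma\frac{|\alpha|}{N}\|B\| = 1-\gamma\mu<1 .
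\end{align*}
The map is therefore a contraction, and it has exactly one fixed point. Finally, by \eqref{eq:foc},
\begin{align*}
    (s-\sbar)^\top F(s,B) \ge (s-\sbar)^\top M(s-\sbar) \ge \mu\|s-\sbar\|^2 .
\end{align*}

\subsection{Proof of Propositions \ref{prop:net} and \ref{prop:pop}}

Proposition~\ref{prop:net} is the case $\Pbar=\Id$ of Proposition~\ref{prop:pop}. Let $\sbar$ be the equilibrium of $\Gcal(\Abar\Pbar)$ and set $r_k:=\|s^k-\sbar\|$.

Strategies and link weights are bounded, so $\|g^k\|\le C$ for a constant $C$. The expression $F_i(s,A^kP^k)$ is affine in $A^kP^k$, and it does not involve $P^k_{ii}$ because $A^k_{ii}=0$. As $s^k$ is independent of $(A^k,P^k)$, it follows that
\begin{align} \label{eq:unbiased}
    \E[g^k\mid s^k] = F(s^k,\Abar\Pbar).
\end{align}

\textit{Step 1: squares.} The projection is nonexpansive and fixes $\sbar$, so
\begin{align*}
    r_{k+1}^2 \le r_k^2-2\tau_k(s^k-\sbar)^\top g^k+\tau_k^2\|g^k\|^2 .
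\end{align*}
Taking expectations and using \eqref{eq:unbiased} and \eqref{eq:drift} gives
\begin{align*}
    2\mu\tau_k\E[r_k^2] \le \E[r_k^2]-\E[r_{k+1}^2]+C^2\tau_k^2 .
\end{align*}
Summing over $k$, we obtain
\begin{align} \label{eq:energy}
    2\mu\,\E\Big[\sum_{k=0}^\infty\tau_kr_k^2\Big] \le r_0^2+C^2\sum_{k=0}^\infty\tau_k^2<\infty .
\end{align}
Hence $\sum_k\tau_kr_k^2<\infty$ almost surely. Fix a sample path on which this holds. Since $\sum_k\tau_k=\infty$, it has $\liminf_k r_k=0$.

\textit{Step 2: cubes.} The projection also fixes $s^k$, so
\begin{align*}
    r_k-r_{k+1} \le \|s^{k+1}-s^k\| \le \tau_k\|g^k\| \le C\tau_k .
\end{align*}
By convexity of $x\mapsto x^3$ on $[0,\infty)$,
\begin{align} \label{eq:cube}
    r_k^3-r_{k+1}^3 \le 3r_k^2\,(r_k-r_{k+1}) \le 3C\tau_kr_k^2 .
\end{align}
Sum this over $m\le k<\ell$, and let $\ell\to\infty$ along a subsequence on which $r_\ell\to0$. The result is
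\begin{align*}
    r_m^3 \le 3C\sum_{k=m}^\infty\tau_kr_k^2 ,
\end{align*}
and the right side tends to zero as $m\to\infty$. Thus $s^m\to\sbar$ almost surely.

\subsection{Proof of Remark \ref{rem:noise}}

The error adds $-\alpha P^k_{ii}\xi_i^k/\Pbar_{ii}$ to $g_i^k$. Then \eqref{eq:unbiased} still holds, and $\E[\|g^k\|^2\mid s^k]\le C^2$ for a larger constant $C$. This is all that Step~1 uses. In Step~2, the right side of \eqref{eq:cube} becomes $3\tau_k\|g^k\|r_k^2$, and
\begin{align*}
    \E\Big[\sum_{k=0}^\infty\tau_k\|g^k\|r_k^2\Big] \le C\,\E\Big[\sum_{k=0}^\infty\tau_kr_k^2\Big]<\infty
\end{align*}
by \eqref{eq:energy}. So $r_m^3$ is again bounded by the tail of an almost surely convergent series.

\subsection{Proof of Corollaries \ref{cor:net} and \ref{cor:pop}}

It suffices to prove Corollary~\ref{cor:pop}. As in \cite{atrp23}, we apply Hoeffding's inequality to each coordinate of each player's aggregate. Let $B:=A^kP^k$ and $\Bbar:=\Abar\Pbar$, let $\sbar$ be the equilibrium of $\Gcal(\Bbar)$, and set
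\begin{align*}
    h_i := F_i(\sbar,\Bbar)-F_i(\sbar,B) = \frac{\alpha}{N}\sum_{j=1}^N(B_{ij}-\Bbar_{ij})\sbar_j .
\end{align*}
Consider a deviation $\sbar_i+d\in\Scal_i$. Expanding the quadratic cost and using \eqref{eq:foc} for $\Bbar$ gives
\begin{align*}
    &J_i(\sbar_i,\sbar_{-i},B)-J_i(\sbar_i+d,\sbar_{-i},B)\\
    &\qquad = -d^\top F_i(\sbar,B)-\tfrac12d^\top Q_id\\
    &\qquad \le \|d\|\,\|h_i\|-\tfrac12\lmin(Q)\|d\|^2 .
\end{align*}
This is at most $2\smax\|h_i\|$, because $\|d\|\le2\smax$. It is also at most $\|h_i\|^2/(2\lmin(Q))$, by maximizing over $\|d\|$. It remains to show that $\max_i\|h_i\|\le\rho$ with probability at least $1-\delta$.

Hoeffding's inequality \cite[Theorem~2]{hoeffding63} states that if $X_1,\dots,X_N$ are independent and $X_j$ takes values in an interval of length $c_j$, then for every $u>0$,
\begin{align*}
    \Big(\sum_{j=1}^N(X_j-\E[X_j])\Big)^2 \le \frac u2\sum_{j=1}^Nc_j^2
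\end{align*}
with probability at least $1-2e^{-u}$. For each of the $nN$ pairs $(i,l)$, apply it with $X_j=\frac{\alpha}{N}B_{ij}[\sbar_j]_l$, $c_j=\frac{|\alpha|}{N}|[\sbar_j]_l|$ and $u=\ln(2nN/\delta)$. By the union bound, all these inequalities hold together with probability at least $1-\delta$. Summing them over $l$ gives, for every $i\in\Ncal$,
\begin{align*}
    \|h_i\|^2 \le \frac{u\alpha^2}{2N^2}\sum_{j=1}^N\|\sbar_j\|^2 \le \frac{u\alpha^2\smax^2}{2N} = \rho^2 .
\end{align*}

\end{document}
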